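\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\last}{\mathrm{last}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Smoothness of Functions Learned\\ with Neural Tangent Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide ReLU networks trained in the lazy regime perform regression with the neural tangent kernel (NTK). Bietti and Mairal showed that the unit ball of its function space is $1/2$-H\"older but contains functions with arbitrarily large Lipschitz constant. We determine how far this guarantee can be improved for the function that is actually learned. For inputs on the sphere in $\R^p$, $p\ge3$, and networks of any fixed depth with a first-layer bias, the largest Lipschitz constant of the NTK interpolant of $N$ points with bounded $1$-Lipschitz labels has order exactly $\sqrt N\min(p,\log N)^{1/4}$. This gives a robustness radius for NTK classifiers, which is attained on a well-separated dataset. For targets in the space of the smoother kernel obtained by training only the last layer, the NTK predictor satisfies the Lipschitz guarantee of that kernel, with a constant independent of the data, the dimension and the ridge parameter. Without a bias, both upper bounds fail for two-layer networks on four points.
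\end{abstract}

\section{Introduction}

When a neural network is very wide and suitably initialized, gradient descent on the square loss returns the minimum norm interpolant for the neural tangent kernel~\cite{jacot,chizat}. Questions about the inductive bias of training then become questions about this kernel and its reproducing kernel Hilbert space (RKHS) $\Hc$. One of the most basic is how quickly a prediction can change when the input is perturbed.

Bietti and Mairal~\cite{bm} approached this question through the kernel mapping $\Phi$ and the inequality
\begin{equation}\label{eq:cs}
|f(x)-f(x')|\le \|f\|_{\Hc}\,\|\Phi(x)-\Phi(x')\|_{\Hc}.
\end{equation}
For two-layer ReLU networks, they proved that $\Phi$ is $1/2$-H\"older on the sphere and is not Lipschitz. The kernel obtained by training only the last layer has a Lipschitz mapping but a smaller RKHS, so that there is a tradeoff between smoothness and approximation.

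As a statement about the unit ball of $\Hc$, their exponent is optimal. Training, however, selects a particular function. That function is a finite sum of kernel sections and is therefore Lipschitz, but the obvious bound on its Lipschitz constant involves the inverse kernel matrix, which blows up when samples approach each other. Inequality~\eqref{eq:cs} does not tell us whether the rough functions in $\Hc$ are ever learned from regular labels.

In this paper, we answer this question for arbitrary datasets on the sphere. For the two-layer kernel without bias studied in~\cite{bm}, four samples of a linear function already produce a predictor for which the exponent $1/2$ is attained. Once the first layer has a bias, the unit ball is just as rough, but the learned function satisfies Lipschitz bounds that do not depend on the positions of the samples. We find the optimal bound for Lipschitz labels, jointly in the sample size and the dimension.

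\paragraph{Contributions.} For the NTK with a bias, at any fixed depth, we obtain the following results.
\begin{itemize}[noitemsep,leftmargin=*]
\item For all $N,p\ge3$, we construct a dataset with bounded $1$-Lipschitz labels whose interpolant has Lipschitz constant of order $\sqrt N\min(p,\log N)^{1/4}$. We prove that no dataset is worse, for any ridge parameter.
\item We show that the NTK predictor has Lipschitz constant at most a constant times the norm of the target in the RKHS of the last-layer kernel. On such targets, training all layers loses nothing in the order of the smoothness guarantee.
\item We deduce a robustness radius for interpolating and maximum margin classifiers, which improves quadratically on the one given by H\"older smoothness. We construct separated datasets in which every sample has an adversarial example at a constant multiple of this radius.
\end{itemize}

\paragraph{Related work.}
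The RKHS of the ReLU NTK was compared with that of the Laplace kernel in~\cite{bb,chenxu,geifman}, and we use singularity analysis as in~\cite{chenxu}. Lipschitz constants of kernel mappings are computed in~\cite{reverdi}; this route is unavailable for the ReLU NTK, where the constant is infinite. Robustness of trained models is studied under distributional assumptions in~\cite{bombari,bubeck,hou}. In particular, the lower bound of~\cite{bubeck} concerns noisy labels and decreases with the number of parameters, while~\cite{bombari} bounds gradients at a random test point. Our bounds hold at infinite width, on every dataset and at every test point.

In approximation theory, Lebesgue constants and the regularity of Lagrange functions have been controlled for Sobolev and polyharmonic kernels on quasi-uniform points~\cite{ehring,hnw1,hnw2}, with constants depending on the dimension and the mesh ratio. Ball's bound on inverses of distance matrices~\cite{ball} depends on the dimension and the separation of the points. The closest precedent for our upper bounds is the work of Mayboroda and Maz'ya~\cite{mm1,mm2} on polyharmonic equations in arbitrary domains. It gives bounded gradients for the Dirichlet problem for $(-\Delta)^{(p+1)/2}$ in odd dimension $p$, an operator whose fundamental solution is a multiple of $|x|$. We borrow their idea of testing the equation against the solution times a singular weight. Here the required positivity comes from an algebraic identity, which makes the estimates independent of the dimension and allows a ridge term. Our lower bounds encode the label in a coordinate of small amplitude, in the spirit of non-robust features~\cite{ilyas,tsipras}.

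\section{Neural Tangent Kernels and Their Predictors}\label{sec:setup}

In this section, we define the kernels and predictors under study, and isolate the properties that the proofs use. We write $|\cdot|$ for the Euclidean norm.

\paragraph{Kernels.}
The arc-cosine kernels of degrees $0$ and $1$ are
\[
\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.
\]
For unit inputs with inner product $u$, the NTK of a fully-connected ReLU network with $n\ge1$ hidden layers is $\Theta_n(u)$, where $\Theta_0(u)=\Sigma_0(u)=u$ and
\[
\Sigma_\ell=\kappa_1(\Sigma_{\ell-1}),\qquad \Theta_\ell=\Sigma_\ell+\Theta_{\ell-1}\,\kappa_0(\Sigma_{\ell-1});
\]
see~\cite{bm,jacot}. Training only the last layer gives $\Sigma_n$. A first-layer bias is obtained by replacing $x\in\Sp$ with $(x,1)/\sqrt2$, as in~\cite[Section 3.2]{bm}. This leads to the kernels
\[
K(x,x')=\Theta_n\Big(\frac{1+\langle x,x'\rangle}2\Big),\qquad K_{\last}(x,x')=\Sigma_n\Big(\frac{1+\langle x,x'\rangle}2\Big),
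\]
whose RKHSs we denote by $\Hc$ and $\Hc_{\last}$. The depth is fixed throughout. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for constants depending \emph{only on the depth}.

To compare $K$ with the distance $|x-x'|=\sqrt{2-2\langle x,x'\rangle}$, we write
\begin{equation}\label{eq:beta}
\sqrt2-\sqrt{2-2u}=\sum_{j\ge1}\beta_ju^j,\qquad \beta_1=1/\sqrt2,\quad \beta_j\asymp j^{-3/2}.
\end{equation}

\begin{lemma}[Structure of the kernels]\label{lem:structure}
Write $K(x,x')=\bar\kappa(\langle x,x'\rangle)$ with $\bar\kappa(u)=\sum_{j\ge0}a_ju^j$. There are $\gamma,\gamma_0>0$ such that
\begin{equation}\label{eq:A}
a_j>0\ \text{ for all } j,\qquad a_j=\gamma\beta_j+O(j^{-5/2}),\qquad \bar\kappa'\ge\gamma_0\ \text{ on }(-1,1).
\end{equation}
The corresponding coefficients of $K_{\last}$ are $O(j^{-5/2})$.
\end{lemma}

The proof is in Appendix~\ref{app:structure}. It follows from~\eqref{eq:A} that
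\begin{equation}\label{eq:cusp}
K(x,x')=\bar\kappa(1)-\gamma|x-x'|+O(|x-x'|^2),
\end{equation}
so the kernel mapping is still $1/2$-H\"older and no better. We use no property of $K$ other than~\eqref{eq:A}.

\paragraph{Predictors.}
A dataset consists of at most $N$ distinct points $x_i\in\Sp$ with labels $y_i\in\R$, where $N\ge3$ and $p\ge2$. For $\lambda\ge0$, the predictor is
\[
\hat f_\lambda=\sum_i c_iK(\cdot,x_i),\qquad c=(\mathbf K+\lambda I)^{-1}y,\qquad \mathbf K=(K(x_i,x_j))_{ij}.
\]
The matrix $\mathbf K$ is invertible because all $a_j$ are positive, and $\hat f_0$ is the minimum norm interpolant. We denote by $\Lip(f)$ the Lipschitz constant on $\Sp$, and set
\[
\|y\|_{\Lip}=\max\Big(\max_i|y_i|,\ \max_{i\ne j}\frac{|y_i-y_j|}{|x_i-x_j|}\Big),\qquad D=\min(p,\log N).
\]
Every dataset is interpolated by some function with Lipschitz constant at most $\|y\|_{\Lip}$.

\paragraph{Notation for kernels.}
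Products and powers of kernels are pointwise, and $G\preceq G'$ means that $G'-G$ is positive semidefinite. By Schur's theorem, this order is preserved under multiplication by a positive semidefinite kernel. We put $G[b]=\sum_{i,j}b_ib_jG(x_i,x_j)$. If the matrix $\mathbf G$ of $G$ on the data is positive definite, we put
\[
\|z\|_G^2=z^\top\mathbf G^{-1}z=\sup_{b\ne0}\frac{(b^\top z)^2}{G[b]}.
\]

\section{Smoothness of the Learned Function}\label{sec:upper}

In this section, we give a gradient estimate for sums of distance functions, and apply it first to smooth targets and then to Lipschitz labels. The proofs are in Appendix~\ref{app:upper}.

\subsection{A gradient estimate for the distance kernel}

Place the origin at the point where the gradient is to be bounded. For $x,x'\in\R^p\setminus\{0\}$, let $r=|x|$, $r'=|x'|$ and $\omega(x)=(1,x/|x|)$, and define the kernels
\[
s=r+r',\qquad d=|x-x'|,\qquad k=s-d,\qquad A=s^2-d^2=2rr'\langle\omega(x),\omega(x')\rangle .
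\]
The kernel $k$ is the covariance of L\'evy's Brownian motion, and is strictly positive definite~\cite{schoenberg}. Our estimates rest on the identity
\begin{equation}\label{eq:W}
W:=2sk=k^2+A .
\end{equation}
Although $s$ is not positive semidefinite, the right-hand side shows that $W$ is strictly positive definite. Symmetrizing in $i$ and $j$, we obtain for all coefficients $c_i$, with $r_i=|x_i|$ and $b_i=c_i/r_i$,
\begin{equation}\label{eq:weighted}
\sum_{i,j}\frac{c_ic_j}{r_i}\,k(x_i,x_j)=\frac14W[b]=\frac12\Big|\sum_ic_i\omega(x_i)\Big|^2+\frac14(k^2)[b].
\end{equation}
The vector $\sum_ic_i\omega(x_i)$ contains the gradient of $-\sum_ic_i|\cdot-x_i|$ at the origin. Identity~\eqref{eq:weighted} is used for both the upper and the lower bound.

\begin{proposition}[Dimension-free gradient estimate]\label{prop:gradient}
Let $x_i\in\R^p\setminus\{0\}$ be finitely many distinct points, let $h(x)=-\sum_jc_j|x-x_j|$, and let $\lambda\ge0$. If $h(x_i)+\lambda c_i=a+z_i$ for all $i$ and some $a\in\R$, then
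\[
|\nabla h(0)|\le15\,\|z\|_W+14\,\Big|\sum_jc_j\Big| .
\]
\end{proposition}

No relation between $a$ and $h(0)$ is assumed. This is what allows us to treat test points at which the prediction error is unknown.

\subsection{Targets of the last-layer kernel}

By~\eqref{eq:cs}, regression with $K_{\last}$ on samples of $g\in\Hc_{\last}$ returns a function with Lipschitz constant at most $C\|g\|_{\Hc_{\last}}$. The same turns out to be true of the NTK.

\begin{proposition}[Smooth targets]\label{prop:smooth}
If $y_i=g(x_i)$ with $g\in\Hc_{\last}$, then for every $\lambda\ge0$,
\[
\Lip(\hat f_\lambda)\le C\,\|g\|_{\Hc_{\last}} .
\]
\end{proposition}

In particular, $|\hat f_0(x)-g(x)|\le C\|g\|_{\Hc_{\last}}\min_i|x-x_i|$ at every point and for every design. Inequality~\eqref{eq:cs} gives only the square root of this distance.

\subsection{Lipschitz labels}

Lipschitz functions need not belong to either RKHS. For such labels, we obtain a bound that grows with the sample size but still does not involve the spacing of the samples.

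\begin{proposition}[Upper bound for Lipschitz labels]\label{prop:lip}
For every dataset and every $\lambda\ge0$,
\[
\Lip(\hat f_\lambda)+\|\hat f_\lambda\|_{\Hc}\le C\sqrt N\,D^{1/4}\,\|y\|_{\Lip}.
\]
\end{proposition}

Since $\hat f_\lambda$ is linear in $y$, the two propositions may be combined. The factor $\sqrt N D^{1/4}$ then applies only to the part of the labels that is not explained by a function of $\Hc_{\last}$.

\section{Lower Bounds}\label{sec:lower}

In this section, we show that Proposition~\ref{prop:lip} is optimal, discuss the consequences for classification, and examine the role of the bias. The proofs are in Appendix~\ref{app:lower}.

\subsection{The worst-case Lipschitz constant}

We now state our main result.

\begin{theorem}[Sharp worst-case smoothness]\label{thm:main}
For all $N\ge3$ and $p\ge3$,
\[
\sup\ \Lip(\hat f_0)\ \asymp\ \sqrt N\,\min(p,\log N)^{1/4},
\]
where the supremum is over datasets of at most $N$ points of $\Sp$ with $\|y\|_{\Lip}\le1$.
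\end{theorem}

The construction starts from a binary code of length about $D$, labeled by a character that is orthogonal to all polynomials of low degree. Fitting these labels costs a squared norm of order $\sqrt D$ per point. We then tilt each point by a small angle $\eta$ in the direction of its label, so that a linear function of slope $1/\eta$ also fits the data. When $p$ is small, a single code has too few points, and we place copies of it at many scales around one location. By~\eqref{eq:weighted}, the contributions of the copies to the slope add up until it reaches the order $1/\eta$. The two effects balance when $\eta^{-2}\asymp N\sqrt D$.

\subsection{Robustness of classifiers}

Suppose that $y_i\in\{\pm1\}$ and that points with opposite labels are at distance at least $\Delta\in(0,2]$. The maximum margin classifier is the function of least norm in $\Hc$ with $y_if(x_i)\ge1$ for all $i$.

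\begin{proposition}[Sharp robustness radius]\label{prop:radius}
Let $f$ be either $\hat f_0$ or the maximum margin classifier.
\begin{enumerate}[noitemsep,leftmargin=*]
\item For every such dataset, $y_if(x)>0$ whenever $x\in\Sp$ and $|x-x_i|\le \Delta/(C\sqrt N D^{1/4})$.
\item For all integers $L\ge C$ and $p>L$, there is a dataset of $N\in[2^{L/2},2^L]$ points at mutual distances at least $1/4$ with the following property. For every $i$, some $\tilde x_i\in\Sp$ satisfies
\[
y_if(\tilde x_i)<0\qquad\text{and}\qquad|\tilde x_i-x_i|\le \frac{C}{\sqrt N(\log N)^{1/4}} .
\]
\end{enumerate}
\end{proposition}

For constant $\Delta$, H\"older smoothness and the norm bound in Proposition~\ref{prop:lip} certify a radius of order $1/(N\sqrt D)$, which is the square of the radius above. The second part also shows that the order in Theorem~\ref{thm:main} is attained without nearby samples in dimension of order $\log N$. On this dataset, the nearest neighbor rule is correct within distance less than $1/8$ of every sample.

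\subsection{The role of the bias}

For the two-layer kernel $\Theta_1(\langle x,x'\rangle)$, the exponent in~\cite[Proposition 4]{bm} cannot be improved even for learned functions.

\begin{proposition}[Four samples without bias]\label{prop:nobias}
Let $p\ge2$ and $\delta>0$. There are four points of $\Sp$, labeled by their second coordinate, whose minimum norm interpolant $f$ for the kernel $\Theta_1(\langle x,x'\rangle)$ satisfies
\[
|f(x)-f(x')|\gtrsim|x-x'|^{1/2}
\]
for some $x,x'\in\Sp$ with $0<|x-x'|<\delta$.
\end{proposition}

The target is linear, so it is $1$-Lipschitz and has bounded norm for the kernel $\kappa_1$. Hence Propositions~\ref{prop:smooth} and~\ref{prop:lip} both fail without the bias. The example uses nearly antipodal samples, and exploits the vanishing odd eigenvalues found in~\cite[Proposition 5]{bm}.

\section{Discussion}

We have studied the smoothness of the function selected by lazy training, rather than that of the whole RKHS ball. With a bias, the weak smoothness of the NTK mapping does not affect targets of the last-layer kernel. For Lipschitz labels, the loss is exactly of order $\sqrt N\min(p,\log N)^{1/4}$ in the worst case.

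These results concern the infinite-width kernel on the sphere, and we have not tracked the dependence on depth. The lower bounds are for $\lambda=0$. In fixed dimension, our extremal datasets use widely separated scales, and the optimal bound under a polynomial lower bound on the spacing remains to be found. It would also be interesting to know whether learned convolutional predictors can improve in a similar way on the square-root deformation bound of~\cite{bm}.

\appendix

\section{Proof of Lemma~\ref{lem:structure} (structure of the kernels)}\label{app:structure}

We use the following case of the transfer theorem~\cite[Theorem VI.3]{fs}. If a function is analytic in $\{|u|<1+\epsilon\}\setminus[1,\infty)$ and is $O(|1-u|^{3/2})$ as $u\to1$ in this domain, then its Taylor coefficients at $0$ are $O(j^{-5/2})$.

\begin{proof}
We have $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Both functions therefore have non-negative Taylor coefficients, which sum to $1$. Hence $\Sigma_\ell$ and $\Theta_\ell$ have non-negative coefficients summing to $1$ and $\ell+1$, respectively. In particular, $\bar\kappa(u)=\Theta_n((1+u)/2)$ is analytic in the disc $|u+1|<2$, which contains the closed unit disc except for the point $1$.

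For small $\theta\ge0$,
\[
\kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=1-\frac{\theta^2}2\,U(\theta),
\]
with $U$ entire and $U(0)=1$. This is the cosine of $2\arcsin(\frac\theta2\sqrt{U(\theta)})$, which is analytic near $0$. By induction, $\Sigma_\ell(\cos\theta)=\cos\theta_\ell$, where $\theta_\ell=\theta+O(\theta^2)$ is analytic near $0$. The recursion
\[
\Theta_\ell(\cos\theta)=\cos\theta_\ell+\Theta_{\ell-1}(\cos\theta)\,(1-\theta_{\ell-1}/\pi)
\]
then shows that $\Theta_n(\cos\theta)$ agrees, for small $\theta\ge0$, with an analytic function whose derivative at $0$ is $-n(n+1)/(2\pi)$.

If $\cos\theta=(1+u)/2$ and $w=\sqrt{2-2u}$, then $\theta=2\arcsin(w/\sqrt8)$. Thus $\bar\kappa(u)=F(w)$ for real $u$ just below $1$, where $F$ is analytic near $0$ and
\[
-F'(0)=\gamma:=\frac{n(n+1)}{2\sqrt2\,\pi}.
\]
This continues $\bar\kappa$ to a small disc around $1$ slit along $[1,\infty)$, and hence to a domain as in the transfer theorem. Applying the theorem to $\bar\kappa(u)-F(0)+\gamma w-F''(0)(1-u)=O(|w|^3)$ gives $a_j=\gamma\beta_j+O(j^{-5/2})$. The same argument applies to $\Sigma_n$ with $\gamma=0$.

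Finally, write $\Theta_n(z)=\sum_i\alpha_iz^i$. This is not a polynomial, since $\gamma\ne0$, so $a_j=\sum_{i\ge j}\alpha_i\binom ij2^{-i}>0$. The recursion and $\kappa_0(0)=1/2$ give $\alpha_1\ge2^{-n}$. As $(1+u)/2\ge0$, we get $\bar\kappa'(u)\ge2^{-n-1}$ on $(-1,1)$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

For coefficients $c$ on a finite set $Y\subset\R^p$ with $\sum_xc_x=0$, define the energy
\[
\mathcal E(c)=-\sum_{x,x'\in Y}c_xc_{x'}|x-x'|.
\]
Schoenberg's theorem~\cite{schoenberg} states that $\mathcal E(c)>0$ if $c\ne0$. If $b$ is supported away from the origin, then $k[b]=\mathcal E(c)$, where $c$ is obtained from $b$ by placing the coefficient $-\sum_ib_i$ at the origin. The kernel $1/s=\int_0^\infty e^{-tr}e^{-tr'}dt$ is positive semidefinite, so~\eqref{eq:W} gives
\begin{equation}\label{eq:dom}
k\succeq\frac{k^2}{2s},\qquad k\succeq\frac A{2s}\succeq\frac{rr'}s .
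\end{equation}

\subsection{Proof of Proposition~\ref{prop:gradient} (gradient estimate)}

\begin{lemma}[Directions are bounded multipliers]\label{lem:mult}
We have $\langle\omega(x),\omega(x')\rangle\,k\preceq16\,k$.
\end{lemma}
\begin{proof}
For $F(t)=\sum_ib_ie^{-tr_i}$, integration by parts gives $\int_0^\infty F^2=-2\int_0^\infty tFF'$. By Cauchy--Schwarz, $\int_0^\infty F^2\le4\int_0^\infty t^2F'^2$, which says that $1/s\preceq8rr'/s^3$. Multiplying by $W/2$ yields $k\preceq8k\,rr'/s^2$. Together with~\eqref{eq:dom}, this gives
\[
k\succeq\frac{k^2}{2s}\succeq\frac{kA}{4s^2}=\frac12\langle\omega(x),\omega(x')\rangle\frac{k\,rr'}{s^2}\succeq\frac1{16}\langle\omega(x),\omega(x')\rangle\,k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
Let $m=\sum_jc_j$, $\mathbf r=(r_i)_i$ and $\mathbf M=(k(x_i,x_j))_{ij}+\lambda I$. Since
\[
h(x_i)=\sum_jc_jk(x_i,x_j)-mr_i+h(0),
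\]
we have $\mathbf Mc=z+m\mathbf r+t\one$ with $t=a-h(0)$. Write
\[
c=c'+t\alpha,\qquad c'=\mathbf M^{-1}(z+m\mathbf r),\qquad\alpha=\mathbf M^{-1}\one .
\]

We first bound the contribution of $c'$. With $b_i=c_i'/r_i$, identity~\eqref{eq:weighted} and $\lambda\ge0$ give
\[
\tfrac14W[b]\le b^\top\mathbf Mc'\le W[b]^{1/2}\,\|z+m\mathbf r\|_W .
\]
We also have $W[b]\ge2|\sum_ic_i'\omega(x_i)|^2$, and $\|\mathbf r\|_W\le1/\sqrt2$ because $W\succeq2rr'$. Therefore
\[
\Big|\sum_ic_i'\omega(x_i)\Big|\le2\sqrt2\,\|z+m\mathbf r\|_W\le3\|z\|_W+2|m|=:Q.
\]

We next bound the contribution of $\alpha$. For a unit vector $v$, let $\Omega$ be the diagonal matrix with entries $\langle v,x_i\rangle/r_i$. Lemma~\ref{lem:mult} and $\Omega^2\preceq I$ imply $\Omega\mathbf M\Omega\preceq16\mathbf M$. Hence
\[
|\one^\top\Omega\alpha|=|\alpha^\top\mathbf M\Omega\alpha|\le(\alpha^\top\mathbf M\alpha)^{1/2}(\alpha^\top\Omega\mathbf M\Omega\alpha)^{1/2}\le4\,\alpha^\top\mathbf M\alpha=4\,\one^\top\alpha .
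\]
Taking the supremum over $v$ gives $|\sum_i\alpha_ix_i/r_i|\le4\,\one^\top\alpha$. Moreover, $|t|\,\one^\top\alpha=|m-\one^\top c'|\le|m|+Q$. We conclude that
\[
|\nabla h(0)|=\Big|\sum_ic_ix_i/r_i\Big|\le Q+4(|m|+Q)=15\|z\|_W+14|m| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth} (smooth targets)}

Let $S(x,x')=\sum_{j\ge0}(j+1)^{-5/2}\langle x,x'\rangle^j$ on $\Sp$, with RKHS $\Hc_S$. By Lemma~\ref{lem:structure}, $K_{\last}\preceq CS$ and $S\preceq CK$, so that
\begin{equation}\label{eq:norms}
\|g\|_{\Hc}\lesssim\|g\|_{\Hc_S}\lesssim\|g\|_{\Hc_{\last}} .
\end{equation}
Since $1-u^j\le j(1-u)$ on $[-1,1]$ and $\sum_jj(j+1)^{-5/2}<\infty$, inequality~\eqref{eq:cs} for $S$ gives $\Lip(g)\lesssim\|g\|_{\Hc_S}$. For a point $x_0\in\Sp$ that is not a sample, we denote by $W_{x_0}$ the kernel $W$ with the origin moved to $x_0$.

\begin{lemma}[Weighted norm of a smooth function]\label{lem:smooth}
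For $g\in\Hc_S$, the vector $z_i=g(x_i)-g(x_0)$ satisfies $\|z\|_{W_{x_0}}\lesssim\|g\|_{\Hc_S}$.
\end{lemma}
\begin{proof}
In this proof, $r,s,k,A,W$ are centered at $x_0$ and restricted to the sphere. For a kernel $G$, put
\[
G^\circ(x,x')=G(x,x')-G(x,x_0)-G(x_0,x')+G(x_0,x_0).
\]
This operation preserves $\preceq$. The reproducing property gives $(b^\top z)^2\le\|g\|^2_{\Hc_S}S^\circ[b]$, so it suffices to show that $S^\circ\preceq CW$.

Let $u=\langle x,x'\rangle$ and $v=u^\circ=\langle x-x_0,x'-x_0\rangle$, so that $A=2(rr'+v)$. The Taylor coefficients of $(2-2u)^{3/2}+5u$ are all positive and of order $(j+1)^{-5/2}$. Thus $S^\circ\preceq C((d^3)^\circ+5v)$. Substituting $d=s-k$, $A=2sk-k^2$ and $v=A/2-rr'$, one checks the identity
\begin{equation}\label{eq:cubic}
(d^3)^\circ=d^3-r^3-r'^3=\tfrac34Ak-\tfrac14k^3-3sv .
\end{equation}

We have $k=(\sqrt2-d)^\circ$, so~\eqref{eq:beta} gives $v\preceq\sqrt2\,k$. If $\Psi$ is a feature map of $\sqrt2-d$, then $\Psi(x_0)-\Psi(x)$ is a feature map of $k$, and
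\[
r=\langle\Psi(x_0),\Psi(x_0)-\Psi(x)\rangle,\qquad\|\Psi(x_0)\|^2=\sqrt2 .
\]
Hence $rr'\preceq\sqrt2\,k$, and it follows that $Ak\preceq4\sqrt2\,k^2$. Since $(1+r)(1+r')v\succeq0$ and $v\preceq A/2$, we also have
\[
-sv\preceq v+rr'v\preceq A/2+2k^2 .
\]
Inserting these bounds and $k^3\succeq0$ in~\eqref{eq:cubic} gives $S^\circ\preceq C(k^2+A)=CW$.
\end{proof}

\begin{lemma}[Reduction to the distance kernel]\label{lem:reduction}
For every dataset and every $\lambda\ge0$, we have $\|\hat f_\lambda\|_{\Hc}\le\|y\|_K$ and
\[
\Lip(\hat f_\lambda)\lesssim\|y\|_K+\sup_{x_0}\ \inf_{y_0\in\R}\|y-y_0\one\|_{W_{x_0}},
\]
where $x_0$ ranges over the points of $\Sp$ that are not samples.
\end{lemma}
\begin{proof}
The first claim follows from $(\mathbf K+\lambda I)^{-1}\mathbf K(\mathbf K+\lambda I)^{-1}\preceq\mathbf K^{-1}$. By~\eqref{eq:A},
\[
K(x,x')=-\gamma|x-x'|+\sum_{j\ge0}t_j\langle x,x'\rangle^j,\qquad|t_j|\lesssim(j+1)^{-5/2}\lesssim a_j .
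\]
Accordingly, $\hat f_\lambda=\gamma h+\tilde g$, where $h=-\sum_ic_i|\cdot-x_i|$ and
\[
\|\tilde g\|_{\Hc_S}^2\le\sum_j(j+1)^{5/2}t_j^2\,\Big|\sum_ic_ix_i^{\otimes j}\Big|^2\lesssim K[c]\le\|y\|_K^2 .
\]
Likewise, $a_0(\sum_ic_i)^2\le K[c]$. The equations defining $c$ read
\[
h(x_i)+\frac\lambda\gamma c_i=\frac{y_0-\tilde g(x_0)}\gamma+\frac{(y_i-y_0)-(\tilde g(x_i)-\tilde g(x_0))}\gamma .
\]
Proposition~\ref{prop:gradient} and Lemma~\ref{lem:smooth} now give $|\nabla h(x_0)|\lesssim\|y-y_0\one\|_{W_{x_0}}+\|y\|_K$. The function $h$ is continuous, and smooth away from the samples. Integrating along great circles bounds $\Lip(h)$ by $\frac\pi2\sup_{x_0}|\nabla h(x_0)|$. We conclude using $\Lip(\tilde g)\lesssim\|\tilde g\|_{\Hc_S}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Apply Lemma~\ref{lem:reduction} with $y_0=g(x_0)$. Both terms are at most $C\|g\|_{\Hc_{\last}}$, by $\|y\|_K\le\|g\|_{\Hc}$, Lemma~\ref{lem:smooth} and~\eqref{eq:norms}.
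\end{proof}

\subsection{Proof of Proposition~\ref{prop:lip} (Lipschitz labels)}

The factor $D^{1/4}$ comes from the next lemma. Its proof averages over random balls at every scale, an idea related to the random partitions used for Lipschitz extension in~\cite{leenaor}.

\begin{lemma}[Lipschitz functions and energy]\label{lem:energy}
Let $Y\subset\R^p$ have at most $N+1$ points. Let $\varphi:Y\to[-H,H]$ be $1$-Lipschitz and non-zero at no more than $\nu$ points. If $\sum_xc_x=0$, then
\[
\Big(\sum_{x\in Y}c_x\varphi(x)\Big)^2\lesssim\nu H\sqrt D\ \mathcal E(c).
\]
\end{lemma}
\begin{proof}
We may assume that $Y$ has at least two points and, by treating positive and negative parts separately, that $\varphi\ge0$.

\emph{Random balls.} Let $G_\sigma$ be the density of $\mathcal N(0,\sigma^2I_p)$. On $\R^p\times(0,\infty)$ with Lebesgue measure, define for $w=(\xi,t)$
\[
\psi_x^\sigma(w)=\Big(\log\frac{G_\sigma(\xi-x)}t\Big)_+,\qquad Y_\sigma(w)=\{x\in Y:\psi^\sigma_x(w)>0\}.
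\]
Fix $x\in Y$, and change variables by $\xi=x+\sigma Z$ and $t=G_\sigma(\xi-x)e^{-\tau}$. We see that both $\psi_x^\sigma$ and $1\{\psi_x^\sigma>0\}$ are probability densities. Under either one, $Z$ is standard Gaussian and independent of $\tau>0$. The density of $\tau$ is $\tau e^{-\tau}$ in the first case and $e^{-\tau}$ in the second. In particular, $\|\psi^\sigma_x\|_{L^2}^2=2$.

A point $x'=x+\sigma\delta$ of $Y$ lies in $Y_\sigma(w)$ exactly when
\begin{equation}\label{eq:member}
|\delta|^2/2<\langle Z,\delta\rangle+\tau .
\end{equation}
This forces $|\delta|\le2U+\sqrt{2\tau}$, where $U=\max_{x'\ne x}\langle Z,x'-x\rangle_+/|x'-x|$. The variable $U$ is at most $|Z|$, and is the positive part of a maximum of at most $N$ standard Gaussians. Hence $\E U^2\lesssim D$, and under both densities
\begin{equation}\label{eq:radius}
\E\max_{x'\in Y_\sigma(w)}|x'-x|^2\lesssim\sigma^2D .
\end{equation}

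\emph{Decomposition across scales.} Let $M_\sigma(w)$ be the minimum of $\varphi$ on $Y_\sigma(w)$, or $0$ if this set is empty, and put $\varphi_\sigma(x)=\int M_\sigma\psi_x^\sigma$. By~\eqref{eq:radius}, $\varphi_\sigma\to\varphi$ as $\sigma\to0$. By~\eqref{eq:member}, $\varphi_\sigma\to\min_Y\varphi$ as $\sigma\to\infty$. Therefore, as an improper integral,
\begin{equation}\label{eq:frullani}
\varphi(x)-\min_Y\varphi=\frac1{\log2}\int_0^\infty\big(\varphi_\sigma(x)-\varphi_{2\sigma}(x)\big)\frac{d\sigma}\sigma .
\end{equation}
We have $\varphi_\sigma(x)-\varphi_{2\sigma}(x)=\langle\Gamma_\sigma,\Psi_x^\sigma\rangle_{L^2}$, where
\begin{align*}
\Psi_x^\sigma(w,w')&=\psi_x^\sigma(w)\,\psi_x^{2\sigma}(w'),\\
\Gamma_\sigma(w,w')&=\big(M_\sigma(w)-M_{2\sigma}(w')\big)\,1\{Y_\sigma(w)\cap Y_{2\sigma}(w')\ne\emptyset\}.
\end{align*}

Suppose that $\Gamma_\sigma(w,w')\ne0$, and let $x$ be in the intersection. Then $\varphi(x)\neq0$, since otherwise both minima would vanish. Moreover, $|\Gamma_\sigma(w,w')|$ is at most $H$, and at most the largest distance from $x$ to a point of $Y_\sigma(w)\cup Y_{2\sigma}(w')$. We sum over the at most $\nu$ possible points $x$, and use~\eqref{eq:radius} for the indicator densities. This gives
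\begin{equation}\label{eq:gamma}
\|\Gamma_\sigma\|_{L^2}^2\lesssim\nu\min(H^2,\sigma^2D),\qquad\text{and so}\qquad\int_0^\infty\|\Gamma_\sigma\|_{L^2}^2\frac{d\sigma}{\sigma^2}\lesssim\nu H\sqrt D .
\end{equation}

\emph{Comparison with the energy.} By invariance under isometries and dilations, there is a function $F$ with values in $[0,4]$ such that
\[
\langle\Psi_x^\sigma,\Psi_{x'}^\sigma\rangle=4-\tfrac12\|\Psi_x^\sigma-\Psi^\sigma_{x'}\|^2=4-F(|x-x'|/\sigma).
\]
With $\rho=|x-x'|/\sigma$, we have
\[
\|\psi^\sigma_x-\psi^\sigma_{x'}\|^2\le\int\big(G_\sigma(\xi-x)+G_\sigma(\xi-x')\big)\log^2\frac{G_\sigma(\xi-x)}{G_\sigma(\xi-x')}\,d\xi=2\rho^2+\frac{\rho^4}2 .
\]
Applying this to both factors of $\Psi^\sigma$ shows that $F(\rho)\lesssim\min(1,\rho^2)$. Thus $C_F=\int_0^\infty F(\rho)\rho^{-2}d\rho$ is bounded by an absolute constant, and $\int_0^\infty F(|x-x'|/\sigma)\,d\sigma=C_F|x-x'|$. Since $\sum_xc_x=0$,
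\[
\int_0^\infty\Big\|\sum_xc_x\Psi_x^\sigma\Big\|^2d\sigma=C_F\,\mathcal E(c).
\]
The lemma follows by summing~\eqref{eq:frullani} against $c$, and using Cauchy--Schwarz and~\eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Assume that $\|y\|_{\Lip}\le1$. We bound the two terms in Lemma~\ref{lem:reduction}.

Given $b$, let $m=\sum_ib_i$, and let $c$ be obtained by subtracting $m$ from $b_1$. Lemma~\ref{lem:energy} gives $(b^\top y)^2\lesssim m^2+N\sqrt D\,\mathcal E(c)$. By~\eqref{eq:beta} and~\eqref{eq:A}, we have $m^2\lesssim K[b]$ and
\[
\mathcal E(c)=(\sqrt2-d)[c]\le2(\sqrt2-d)[b]+2\sqrt2\,m^2\lesssim K[b].
\]
Hence $\|y\|_K^2\lesssim N\sqrt D$.

For the second term, move the origin to $x_0$ and take $y_0=\min_i(y_i+r_i)$. The function $z$ defined by $z(x_i)=y_i-y_0$ and $z(0)=0$ is then $1$-Lipschitz. Fix a Lipschitz function $\chi$ on $\R$, supported in $[1,2]$, with $\int e^{-t}\chi(t)\,dt=1$. For $t>0$, put $z_t(x)=z(x)\chi(t|x|)$. Then
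\[
z(x_i)=\int_0^\infty r_ie^{-tr_i}z_t(x_i)\,dt .
\]
Since $|z(x)|\le|x|$, the function $z_t$ is $C$-Lipschitz and bounded by $C/t$. It vanishes at the origin, and is non-zero at no more than $\nu_t=\#\{i:1\le tr_i\le2\}$ points. Note that $\int_0^\infty\nu_t\,dt/t\le N\log2$.

Given $b$, apply Lemma~\ref{lem:energy} to $z_t/C$ and to the coefficients $b^t_i=b_ir_ie^{-tr_i}$, balanced at the origin. We obtain
\[
|b^\top z|\lesssim D^{1/4}\int_0^\infty\sqrt{\nu_t/t}\ k[b^t]^{1/2}\,dt\lesssim D^{1/4}\sqrt N\,\Big(\int_0^\infty k[b^t]\,dt\Big)^{1/2}.
\]
The last integral equals $(k\,rr'/s)[b]$, which is at most $(k^2)[b]\le W[b]$ by~\eqref{eq:dom}. Thus $\|y-y_0\one\|_{W_{x_0}}\lesssim\sqrt ND^{1/4}$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A labeled code}

\begin{lemma}[Labels that are expensive to fit]\label{lem:code}
For each integer $L\ge20$, there is a subgroup of $\{\pm1\}^L$ of size $\nu\ge2^{L/2}$, with elements $\sqrt L\zeta_1,\dots,\sqrt L\zeta_\nu$, and a character of this group with values $\varepsilon_i\in\{\pm1\}$, such that:
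\begin{enumerate}[noitemsep,label=(\roman*)]
\item $|\zeta_i-\zeta_{i'}|\ge1/2$ for $i\ne i'$;
\item $\sum_i\varepsilon_i=0$ and $\sum_i\varepsilon_i\zeta_i=0$;
\item the numbers $\mu_j=\sum_{i'}\varepsilon_i\varepsilon_{i'}\langle\zeta_i,\zeta_{i'}\rangle^j$ are non-negative and independent of $i$, and
\[
\sum_{j\ge0}(j+1)^{-3/2}\mu_j\lesssim L^{-1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We start with the Gilbert--Varshamov argument. Let $V=\sum_{j\le L/10}\binom Lj$, which is at most $2^{0.47L}$ by the entropy bound. Take a maximal subgroup whose distinct elements differ in more than $L/10$ coordinates. Then (i) holds. By maximality, the Hamming balls of radius $L/10$ around its elements cover the cube. Hence $\nu\ge2^L/V\ge2^{0.53L}\ge2V$.

On this subgroup, each monomial of degree at most $L/10$ equals one of at most $V$ characters. At least $\nu/2$ characters are therefore orthogonal to all polynomials of degree at most $L/10$. Each of them satisfies (ii) and has $\mu_j=0$ for $j\le L/10$.

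The matrix $(\langle\zeta_i,\zeta_{i'}\rangle^j)_{ii'}$ is positive semidefinite, is invariant under the group, and has unit diagonal. Its eigenvectors are the characters, and the corresponding eigenvalues $\mu_j$ have mean $1$. Among the characters selected above, one thus satisfies
\[
\sum_{j>L/10}(j+1)^{-3/2}\mu_j\le2\sum_{j>L/10}(j+1)^{-3/2}\lesssim L^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (worst-case smoothness)}

\begin{proof}
The upper bound is Proposition~\ref{prop:lip}. For the lower bound, we first construct an example for the kernel $k$ in $\R^{p-1}$, and then move it to the sphere.

\emph{Step 1: blocks.} Let $0<\eta\le1/2$. A block consists of points $z_1,\dots,z_\nu\in\R^{p-1}$ at mutual distances at least $1/4$, with $|z_i|\in\{1,2\}$, and signs $\varepsilon_i$, such that
\[
\frac{z_i}{|z_i|}=\big(\sqrt{1-\eta^2}\,\zeta_i,\ \eta\varepsilon_i\big),\qquad\sum_i\varepsilon_i=0,\qquad\sum_i\varepsilon_i\zeta_i=0,
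\]
for some unit vectors $\zeta_i\in\R^{p-2}$. We set $b_i=\varepsilon_i/(\nu|z_i|)$ and $B=k[b]$.

Let $L=\min(p-2,\lfloor\log_2(N-1)\rfloor)$. If $L\ge20$, take the vectors and signs of Lemma~\ref{lem:code}, with $|z_i|=1$. Passing from $\zeta_i$ to $z_i$ changes each squared distance by at most $4\eta^2$. By (i), it changes each distance by at most $8\eta^2$. Using $\sum_ib_i=0$ and~\eqref{eq:beta}, we get
\[
B\le\frac1\nu\sum_{j\ge1}\beta_j\mu_j+8\eta^2\lesssim B_0+\eta^2,\qquad B_0:=\frac1{\nu\sqrt L}.
\]
If $L<20$, then $D\lesssim1$. In this case, take $\nu=2$, $\zeta_1=\zeta_2$, $\varepsilon=(1,-1)$, $|z_1|=1$ and $|z_2|=2$. Then $B\lesssim B_0:=1$. In both cases, put
\[
J=\lfloor(N-1)/\nu\rfloor\ge1,\qquad\eta^2=\frac{B_0}{4J}.
\]
With these choices, $B\lesssim B_0$ and $J/B_0\gtrsim N\sqrt D$.

\emph{Step 2: copies at many scales.} For $0<\rho\le1/4$, consider the origin with label $0$, and the points $\rho^\ell z_i$ with labels $\rho^\ell|z_i|\varepsilon_i$, for $1\le\ell\le J$. There are at most $N$ points. The labels are $16$-Lipschitz: within a copy this follows from the separation, and for any other pair the norms differ by a factor of at least $2$. Let
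\[
h_\rho=\sum_{\ell,j}c_j^\ell(\rho)\,k(\cdot,\rho^\ell z_j)
\]
be the interpolant. It vanishes at the origin automatically.

Divide each interpolation equation by the norm of the corresponding point. For fixed directions of $x$ and $x'$,
\begin{equation}\label{eq:limits}
\frac{k(x,x')}{|x|}\longrightarrow
\begin{cases}\langle\omega(x),\omega(x')\rangle&\text{as }|x|/|x'|\to0,\\ 0&\text{as }|x|/|x'|\to\infty.\end{cases}
\end{equation}
As $\rho\to0$, the system therefore converges to a block triangular system with invertible diagonal blocks. The coefficients converge to its solution $c^\ell_j$, which satisfies
\begin{equation}\label{eq:triangular}
\varepsilon_i=\langle V_{\ell-1},\omega(z_i)\rangle+\frac1{|z_i|}\sum_jk(z_i,z_j)c^\ell_j,\qquad V_\ell:=\sum_{\ell'\le\ell}\sum_jc_j^{\ell'}\omega(z_j),
\end{equation}
with $V_0=0$. Put $q_\ell=\sum_{\ell'\le\ell}\sum_j\varepsilon_jc_j^{\ell'}$. The last coordinate of $V_\ell$ is $\eta q_\ell$.

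\emph{Step 3: the contributions add up.} Multiply~\eqref{eq:triangular} by $c_i^\ell$, sum over $i$, and use~\eqref{eq:weighted}:
\[
q_\ell-q_{\ell-1}=\langle V_{\ell-1},V_\ell-V_{\ell-1}\rangle+\frac12|V_\ell-V_{\ell-1}|^2+\frac14\Big(\frac{k^2}{rr'}\Big)[c^\ell].
\]
The first two terms add up to $\frac12(|V_\ell|^2-|V_{\ell-1}|^2)$. On radii $\{1,2\}$ we have $1/s\succeq1/6$, since the matrix $\left(\begin{smallmatrix}1/3&1/6\\1/6&1/12\end{smallmatrix}\right)$ is positive semidefinite. By~\eqref{eq:dom}, $k^2/(rr')\succeq k/s\succeq k/6$ on the block. Summing over $\ell$ gives
\begin{equation}\label{eq:q}
q_J\ge\frac1{24}\sum_{\ell=1}^Jk[c^\ell].
\end{equation}

Now multiply~\eqref{eq:triangular} by $\varepsilon_i/\nu$ and sum over $i$. Since $\nu^{-1}\sum_i\varepsilon_i\omega(z_i)=(0,\dots,0,\eta)$, we obtain
\[
1-\eta^2q_{\ell-1}=\sum_{i,j}b_ik(z_i,z_j)c_j^\ell\le\big(B\,k[c^\ell]\big)^{1/2}.
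\]
Either some $q_\ell$ exceeds $1/(2\eta^2)$, or $k[c^\ell]\ge1/(4B)$ for every $\ell$. In view of~\eqref{eq:q}, there is in both cases an index $\ell$ with
\[
\eta q_\ell\ge\min\Big(\frac1{2\eta},\frac{\eta J}{96B}\Big)\gtrsim\sqrt{J/B_0}\gtrsim\sqrt ND^{1/4}.
\]
Let $\xi_\rho=(0,\dots,0,\rho^{\ell+1/2})$. By~\eqref{eq:limits},
\[
\frac{h_\rho(\xi_\rho)-h_\rho(-\xi_\rho)}{2|\xi_\rho|}\longrightarrow\eta q_\ell\qquad\text{as }\rho\to0 .
\]
We fix $\rho$ so that this quotient is at least $\eta q_\ell/2$.

\emph{Step 4: transfer to the NTK.} For small $\delta>0$, map the points to $\Sp$ by $\iota(\xi)=(\delta\xi,\sqrt{1-\delta^2|\xi|^2})$, and multiply their labels by $\delta/16$. As $|\iota(\xi)-\iota(\xi')|\ge\delta|\xi-\xi'|$, the resulting dataset has $\|y\|_{\Lip}\le1$. The label of $o=\iota(0)$ is zero. Hence $\hat f_0$ is the interpolant of the remaining points for the reproducing kernel of $\{f\in\Hc:f(o)=0\}$, which is
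\[
K_o(x,x')=K(x,x')-\frac{K(x,o)K(o,x')}{K(o,o)} .
\]
By~\eqref{eq:cusp}, $K_o(\iota(\xi),\iota(\xi'))=\gamma\delta\,k(\xi,\xi')+O(\delta^2)$ for fixed $\xi,\xi'$. Since $k$ is strictly positive definite, $\hat f_0(\iota(\xi))/\delta\to h_\rho(\xi)/16$ as $\delta\to0$. Comparing the values at $\iota(\xi_\rho)$ and $\iota(-\xi_\rho)$, which are at distance $2\delta|\xi_\rho|$, gives $\Lip(\hat f_0)\gtrsim\sqrt ND^{1/4}$ for small $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radius} (robustness radius)}

\begin{proof}
The labels satisfy $\|y\|_{\Lip}\le2/\Delta$ on every subset of the data, and the maximum margin classifier is the minimum norm interpolant of its support vectors. In both cases, Proposition~\ref{prop:lip} gives $\Lip(f)\lesssim\sqrt ND^{1/4}/\Delta$. Since $y_if(x_i)\ge1$, the first part follows.

For the second part, take the code of Lemma~\ref{lem:code}, with $N=\nu$. For $0<\eta\le1/2$, set
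\[
x_i=\big(\sqrt{1-\eta^2}\,\zeta_i,\ \eta\varepsilon_i\big),\qquad\tilde x_i=\big(\sqrt{1-\eta^2}\,\zeta_i,\ -\eta\varepsilon_i\big),\qquad y_i=\varepsilon_i,
\]
padding with zeros if $p>L+1$. The points $x_i$ are at mutual distances at least $1/4$. The matrix $\mathbf K$ is invariant under the group, so $\varepsilon$ is an eigenvector, with some eigenvalue $\mu>0$. Hence $\hat f_0=\mu^{-1}\sum_i\varepsilon_iK(\cdot,x_i)$. Each coefficient has the sign of its label, so this function also satisfies the optimality conditions of the maximum margin problem.

Fix $i$ and $i'$, and write $u=\langle\zeta_i,\zeta_{i'}\rangle$ and $\sigma=\varepsilon_i\varepsilon_{i'}$. Then $\langle\tilde x_i,x_{i'}\rangle=u-\sigma\eta^2(1+\sigma u)$, where $1+\sigma u\ge0$. Since $\bar\kappa'\ge\gamma_0$,
\[
\sigma K(\tilde x_i,x_{i'})\le\sigma\bar\kappa(u)-\gamma_0\eta^2(1+\sigma u).
\]
Summing over $i'$ and using (ii) and (iii) of Lemma~\ref{lem:code}, we obtain
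\[
\mu\,y_i\hat f_0(\tilde x_i)\le\sum_ja_j\mu_j-\gamma_0\eta^2N\le\frac{C_1}{\sqrt L}-\gamma_0\eta^2N,
\]
where $C_1$ depends only on the depth. Choose $\eta^2=2C_1/(\gamma_0N\sqrt L)$, which is at most $1/4$ when $L$ is large. The right-hand side is then negative, and $|x_i-\tilde x_i|=2\eta\lesssim N^{-1/2}(\log N)^{-1/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nobias} (no bias)}

\begin{proof}
All points will lie on the circle $x(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. The restriction of the interpolant to this circle does not depend on $p$, so we take $p=2$. We have
\[
\Theta_1(u)=u+\frac1\pi\big(2u\arcsin u+\sqrt{1-u^2}\big).
\]
Every function in the RKHS is therefore of the form $f=\langle w,\cdot\rangle+f_e$, with $f_e(-x)=f_e(x)$ and $\|f\|^2=|w|^2+\|f_e\|^2$. The Fourier coefficients of the even part of the kernel are proportional to
\[
\int_0^\pi\big((\pi-2\theta)\cos\theta+\sin\theta\big)\cos(2j\theta)\,d\theta=\frac{8j^2+6}{(4j^2-1)^2}\asymp\frac1{1+j^2}.
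\]
Viewing $f_e$ as a $\pi$-periodic function of $\theta$, we thus have $\|f_e\|^2\asymp\int_{-\pi/2}^{\pi/2}(f_e^2+f_e'^2)\,d\theta$.

Let $R$ be a large absolute constant. Let $t>0$ be small, and put $t'=t+Rt^2\le2t$. The four samples are $x(\pm t)$ and $-x(\pm t')$, labeled by their second coordinate. They are interpolated by the $\pi$-periodic, piecewise linear function that equals $\pm\sin t$ at $\pm t$, equals $\mp\sin t'$ at $\pm t'$, and vanishes for $3t\le|\theta|\le\pi/2$. Its squared norm is $O(1/R+t)$. For $R$ large and $t$ small, the minimum norm interpolant $f=\langle w,\cdot\rangle+f_e$ therefore satisfies $|w|\le1/2$.

Put $w'=(0,1)-w$, so that $w'_2\ge1/2$. The interpolation conditions and $f_e(-x)=f_e(x)$ give
\[
J_\pm:=f_e(x(\pm t))-f_e(x(\pm t'))=\langle w',x(\pm t)+x(\pm t')\rangle .
\]
Hence $J_+-J_-=2w_2'(\sin t+\sin t')\ge t$, and $|J_\pm|\ge t/2$ for one choice of sign. For this sign, the points $x=x(\pm t)$ and $x'=x(\pm t')$ satisfy $0<|x-x'|\le Rt^2$ and, for small $t$,
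\[
|f(x)-f(x')|\ge\frac t2-\frac{Rt^2}2\ge\frac t4\ge\frac{|x-x'|^{1/2}}{4\sqrt R}.
\]
It remains to take $t$ so small that $Rt^2<\delta$.
\end{proof}

\end{document}
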